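# A short proof of the eigenvalue bounds for a block-preconditioner in coupled magma/mantle dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhebergen, Wells, Katz and Wathen bounded the spectrum of a block diagonally preconditioned finite element discretisation of the simplified magma dynamics equations, independently of the mesh size. Their theorem assumes constant viscosities, a velocity prescribed on the whole boundary, inf-sup stable elements and spectrally equivalent preconditioner blocks. We give a short, self-contained proof under the same assumptions and with the same constants. The proof tests the eigenvalue equations with the eigenvector and with one further velocity, and applies the Cauchy–Schwarz inequality. It uses no Schur complement, matrix inverse, matrix square root or auxiliary eigenvalue problem.

**Key words.** Magma dynamics, finite element method, preconditioners, saddle point problems, eigenvalue bounds.

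**AMS subject classifications.** 65F08, 65N30, 76M10.

## 1. Introduction

Beneath mid-ocean ridges and volcanic arcs, melt moves through the pores of slowly deforming mantle rock. The model of McKenzie [6] describes this by coupling a Stokes-like equation for the rock to Darcy's law for the melt. At fixed porosity, a finite element discretisation gives a large symmetric indefinite system. It can be solved by preconditioned MINRES, whose convergence is controlled by the eigenvalues of the preconditioned matrix.

For a simplified form of the model, Rhebergen, Wells, Katz and Wathen [8] proposed a block diagonal preconditioner. Their main result [8, Theorem 4.4] encloses the eigenvalues in two intervals that do not depend on the mesh. The proof has three stages. First the pressure Schur complement is compared with the sum of a mass matrix and a permeability matrix. The upper comparison is then transferred to the velocity space, using matrix square roots and an auxiliary eigenvalue problem. For the eigenvalue bounds themselves, the reader is referred to the proof of Elman, Silvester and Wathen [5, Theorem 6.6], or to the general version of Pestana and Wathen [7].

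That last argument goes back to Rusten and Winther [10] and Silvester and Wathen [11]. It solves one block row for one unknown, substitutes the result into the other row, and estimates the inverse of a block that depends on the eigenvalue. Recent proofs of related bounds also rely on inversion. Bradley and Greif [3, Theorem 1] obtain the outer end points from the Cauchy–Schwarz inequality, but invert blocks for the inner ones. Bergamaschi and Bergamaschi [2, Theorem 4] give a compact argument that scales by matrix square roots, eliminates one unknown and applies a lemma on Rayleigh quotients of inverses. Both results are expressed through the spectra of the separate blocks, so their end points differ from those in [8].

Here we prove the theorem of [8] without eliminating either unknown. Three of the four end points come from observing that the velocity–pressure coupling term of an eigenvector has its square bounded by a multiple of itself. The fourth comes from a single additional test function. All the finite element estimates are proved from the hypotheses, and no result of the papers above is used.

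Section 2 states the equations and Section 3 their discretisation. Section 4 contains the proof and compares it with the earlier one. Section 5 treats two variants of the pressure block, and Section 6 concludes.

## 2. Partially molten magma dynamics

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. For constant viscosities and a given porosity $\phi$, the non-dimensional equations of [8] for the matrix velocity $u$ and the pressure $p$ are

$$
-\nabla\cdot\epsilon(u)+\nabla p=\nabla(\alpha\nabla\cdot u)+\phi e_3,
\qquad
\nabla\cdot u=\nabla\cdot\big(k(\nabla p-e_3)\big).
\tag{2.1}
$$

Here $\epsilon(u)$ is the symmetric part of $\nabla u$ and $e_3$ is the vertical unit vector. The constant $\alpha$ is determined by the ratio of bulk to shear viscosity, and $k$ is a scaled permeability. We assume

$$
\alpha\ge-\tfrac13,\qquad 0\le k_*\le k(x)\le k^*.
\tag{2.2}
$$

The restriction $\alpha\le1000$ made in [8] will not be needed. On all of $\partial\Omega$ the velocity is prescribed and $k(\nabla p-e_3)\cdot n=0$.

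## 3. Finite element formulation

Let $X_h\subset H_0^1(\Omega)^d$ and $M_h\subset H^1(\Omega)\cap L_0^2(\Omega)$ be finite element spaces, where $L_0^2$ consists of the functions of mean zero. We write $\|\cdot\|$ for the $L^2$ norm. The bilinear forms associated with (2.1) are

$$
\begin{aligned}
a(u,v)&=\int_\Omega\epsilon(u):\epsilon(v)+\alpha(\nabla\cdot u)(\nabla\cdot v)\,dx,\\
b(q,v)&=-\int_\Omega q\,\nabla\cdot v\,dx,\qquad
c(p,q)=\int_\Omega k\,\nabla p\cdot\nabla q\,dx.
\end{aligned}
$$

As in [8], the spaces satisfy the inf-sup condition and the Poincaré inequality,

$$
\max_{0\ne w\in X_h}\frac{b(q,w)}{\|\nabla w\|}\ge c_1\|q\|,
\qquad
\|\nabla q\|^2\ge c_P\|q\|^2
\qquad\forall q\in M_h,
\tag{3.1}
$$

with $c_1,c_P>0$ independent of the mesh size $h$.

**Proposition 3.1.** *For $\alpha\ge-1/3$ and $v\in H_0^1(\Omega)^d$,*

$$
(1+\alpha)\|\nabla\cdot v\|^2\le a(v,v)\le(1+\alpha)\|\nabla v\|^2.
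\tag{3.2}
$$

*Proof.* We use the classical computation behind Korn's first inequality. Let $\omega$ be the skew-symmetric part of $\nabla v$. Then

$$
\|\epsilon(v)\|^2-\|\omega\|^2=\sum_{i,j}\int_\Omega\partial_iv_j\,\partial_jv_i\,dx=\|\nabla\cdot v\|^2,
$$

by two integrations by parts if $v\in C_c^\infty(\Omega)^d$, and by density in general. Therefore

$$
a(v,v)=(1+\alpha)\|\nabla\cdot v\|^2+\|\omega\|^2,
\qquad
\|\nabla v\|^2=\|\nabla\cdot v\|^2+2\|\omega\|^2.
$$

Since $1\le2(1+\alpha)$, both inequalities follow. ∎

We fix bases of $X_h$ and $M_h$ and identify functions with their coefficient vectors. Let $A$, $B$ and $C_k$ be the matrices of $a$, $b$ and $c$, so that $b(q,v)=\langle Bv,q\rangle$ in the Euclidean scalar product. Let $Q$ be the pressure mass matrix. For a symmetric positive semi-definite matrix $M$ we write $\|x\|_M^2=\langle Mx,x\rangle$. In particular,

$$
\|v\|_A^2=a(v,v),\qquad \|q\|_Q=\|q\|,\qquad \|q\|_{C_k}^2=c(q,q).
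$$

## 4. Optimal block diagonal preconditioners

The constants of [8] can be written as

$$
c^q=\max\Big(1,\frac1{1+\alpha}\Big),
\qquad
c_q=\min\Big(\frac{\gamma+c_Pk_*}{1+c_Pk_*},\,1\Big),
\qquad\text{where }\gamma=\frac{c_1^2}{1+|\alpha|}.
\tag{4.1}
$$

They enter the proof through one supporting result.

**Lemma 4.1.** *Assume (2.2) and (3.1), and let $q\in M_h$. Then*

$$
b(q,v)^2\le c^q\|q\|_Q^2\|v\|_A^2\qquad\forall v\in X_h,
\tag{4.2}
$$

*and there is a $w\in X_h$ with $\|w\|_A\le1$ such that*

$$
b(q,w)^2+\|q\|_{C_k}^2\ge c_q\|q\|_{Q+C_k}^2.
\tag{4.3}
$$

*Proof.* The bound $|b(q,v)|\le\|q\|\,\|\nabla\cdot v\|$ and (3.2) give (4.2).

Let $w$ be a maximiser in (3.1), scaled so that $(1+|\alpha|)\|\nabla w\|^2=1$. Then $\|w\|_A\le1$ by (3.2), and $b(q,w)^2\ge\gamma\|q\|_Q^2$. Since $c_q\le1$ and $\|q\|_{C_k}^2\ge c_Pk_*\|q\|_Q^2$,

$$
b(q,w)^2+(1-c_q)\|q\|_{C_k}^2\ge\big(\gamma+(1-c_q)c_Pk_*\big)\|q\|_Q^2\ge c_q\|q\|_Q^2,
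$$

where the last step uses (4.1). This is (4.3). ∎

The preconditioner is $\operatorname{diag}(P,T)$. Its blocks are symmetric positive definite and satisfy

$$
\delta_{AP}\le\frac{\|v\|_A^2}{\|v\|_P^2}\le\delta^{AP},
\qquad
\delta_{QT}\le\frac{\|q\|_{Q+C_k}^2}{\|q\|_T^2}\le\delta^{QT}
\tag{4.4}
$$

for all non-zero $v\in X_h$ and $q\in M_h$, with positive constants. The eigenvalues of the preconditioned matrix are those of

$$
\begin{bmatrix}A&B^T\\B&-C_k\end{bmatrix}
\begin{bmatrix}v\\q\end{bmatrix}
=\lambda
\begin{bmatrix}P&0\\0&T\end{bmatrix}
\begin{bmatrix}v\\q\end{bmatrix}.
\tag{4.5}
$$

They are real, because both matrices are symmetric and the one on the right is positive definite.

**Theorem 4.2** (Rhebergen, Wells, Katz and Wathen). *Assume (2.2) and (3.1), and let $P$ and $T$ be symmetric positive definite matrices satisfying (4.4). Every eigenvalue $\lambda\le0$ of (4.5) satisfies*

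$$
-c^q\delta^{QT}\le\lambda\le\tfrac12\Big(\delta_{AP}-\sqrt{\delta_{AP}^2+4c_q\delta_{QT}\delta_{AP}}\Big),
\tag{4.6}
$$

*and every eigenvalue $\lambda>0$ satisfies*

$$
\delta_{AP}\le\lambda\le\delta^{AP}+c^q\delta^{QT}.
\tag{4.7}
$$

*Proof.* Let $(v,q)\ne0$ be a real eigenvector and put $\beta=b(q,v)$. Testing the first row of (4.5) with $v$ and the second with $q$ gives

$$
\lambda\|v\|_P^2=\|v\|_A^2+\beta,
\qquad
\beta=\lambda\|q\|_T^2+\|q\|_{C_k}^2.
\tag{4.8}
$$

*The case $\lambda>0$.* Here $\beta\ge\lambda\|q\|_T^2\ge0$. If $v$ were zero, then $\beta$ and hence $q$ would be zero. We may therefore scale so that $\|v\|_P=1$, and then $\lambda=\|v\|_A^2+\beta\ge\|v\|_A^2$. By (4.2) and (4.4),

$$
\beta^2\le c^q\delta^{QT}\|q\|_T^2\,\lambda\le c^q\delta^{QT}\beta.
$$

Thus $\lambda$ is the sum of $\|v\|_A^2\in[\delta_{AP},\delta^{AP}]$ and $\beta\in[0,c^q\delta^{QT}]$. This proves (4.7).

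*The case $\lambda=-\mu\le0$.* The matrix $E=A+\mu P$ is positive definite, and the first row of (4.5) reads $Ev=-B^Tq$. Hence $q\ne0$, and we scale so that $\|q\|_T=1$. Now (4.8) becomes

$$
|\beta|=-\beta=\|v\|_E^2\ge\|v\|_A^2,
\qquad
\mu=|\beta|+\|q\|_{C_k}^2.
$$

By (4.2), $\beta^2\le c^q\|q\|_Q^2|\beta|$, so $|\beta|\le c^q\|q\|_Q^2$. Since $c^q\ge1$, (4.4) gives

$$
\mu\le c^q\|q\|_{Q+C_k}^2\le c^q\delta^{QT},
$$

which is the lower bound in (4.6).

For the upper bound, test $Ev=-B^Tq$ with the vector $w$ of Lemma 4.1. By (4.4), $\|w\|_E^2\le1+\mu/\delta_{AP}$, so the Cauchy–Schwarz inequality yields

$$
b(q,w)^2=\langle Ev,w\rangle^2\le\|v\|_E^2\|w\|_E^2\le(1+\mu/\delta_{AP})\,|\beta|.
$$

Together with (4.4) and (4.3), this gives

$$
c_q\delta_{QT}\le b(q,w)^2+\|q\|_{C_k}^2\le(1+\mu/\delta_{AP})\,\mu.
$$

As $\mu\ge0$, it follows that $\mu$ is at least the positive root of $t^2+\delta_{AP}t-c_q\delta_{QT}\delta_{AP}$. This is the upper bound in (4.6). ∎

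In particular, zero is not an eigenvalue. If the constants in (4.4) are independent of $h$, then so are both intervals, and the preconditioner is optimal in the sense of [8].

Some steps above are classical. The identities (4.8), the bound $\lambda\ge\delta_{AP}$ and the use of the shifted block $A-\lambda P$ belong to the analysis in [10, 11, 5]. Testing with an inf-sup maximiser is standard for mixed methods [4]. Lemma 4.1 plays the role of the Schur complement estimate [8, Lemma 4.2] and rests on the same inequalities, although its proof needs neither a case distinction on $\alpha$ nor the choice of a splitting parameter.

The main saving comes after that lemma. Elimination produces the matrices

$$
B^T(C_k+\lambda T)^{-1}B\qquad\text{and}\qquad B(A-\lambda P)^{-1}B^T,
$$

which act on different spaces and are estimated separately. The first is the reason for the transfer result [8, Lemma 4.3]. Neither matrix arises here. The single inequality (4.2) serves both signs of $\lambda$, so the transfer result is not needed, and the two cases above replace the argument that [8] takes from [5].

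*Remark 4.3.* The saving does not depend on special features of (2.1). Let $A$, $P$ and $T$ be any symmetric positive definite matrices satisfying the first half of (4.4), and let $C_k$ be symmetric positive semi-definite. Put $s(q)=\max_{\|w\|_A\le1}\langle Bw,q\rangle^2$. The usual hypothesis on the Schur complement is

$$
\sigma_-\|q\|_T^2\le s(q)+\|q\|_{C_k}^2\le\sigma_+\|q\|_T^2\qquad\forall q,
$$

with $\sigma_\pm>0$. In the proof of Theorem 4.2, use $\beta^2\le s(q)\|v\|_A^2$ in place of (4.2), and let $w$ attain $s(q)$. The same lines then give (4.6) and (4.7) with $\sigma_-$ in place of $c_q\delta_{QT}$ and $\sigma_+$ in place of $c^q\delta^{QT}$.

## 5. Preconditioner construction

Direct and multigrid choices of $P$ and $T$ are described and tested in [8]. We record two variants of the pressure block that the proof also covers.

**Keeping the constant pressure.** The matrices are often assembled on $M_h\oplus\operatorname{span}\{1\}$, and the notation of [8] admits this reading. Suppose that $T$ is positive definite on this space and that (4.4) holds for all non-constant $q$. By continuity it then holds for all $q\ne0$. Since $b(1,\cdot)=0$ and $c(1,\cdot)=0$, the vector $(0,1)$ has eigenvalue zero.

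All non-zero eigenvalues still satisfy (4.6) or (4.7). Indeed, the mean-zero condition was used only for (4.3), in the case $\|q\|_T=1$. For $\lambda\ne0$, testing the second row of (4.5) with $1$ gives $\langle Tq,1\rangle=0$. If $\bar q$ is the mean of $q$ and $q_0=q-\bar q$, then

$$
\|q_0\|_T^2=\|q\|_T^2+\bar q^{\,2}\|1\|_T^2\ge1.
$$

The left side of (4.3) is the same for $q$ and $q_0$. Choosing $w$ for $q_0$ therefore gives $b(q,w)^2+\|q\|_{C_k}^2\ge c_q\delta_{QT}$, as the proof requires.

**Weighting the mass matrix.** As observed in [8], $c_q$ is small when $\alpha$ is large and $k_*$ is small. Proposition 3.1 suggests dividing $Q$ by $1+\alpha$. Weights of this kind are known in poroelasticity; see Adler et al. [1].

**Corollary 5.1.** *Make the assumptions of Theorem 4.2, with $Q$ replaced by $Q/(1+\alpha)$ in (4.4). Then (4.6) and (4.7) hold with $c^q$ replaced by $1$ and $c_q$ by $\min(c_1^2,1)$.*

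*Proof.* By (3.2), $b(q,v)^2\le\|q\|^2\|v\|_A^2/(1+\alpha)$. A maximiser in (3.1), scaled so that $(1+\alpha)\|\nabla w\|^2=1$, satisfies $\|w\|_A\le1$ and $b(q,w)^2\ge c_1^2\|q\|^2/(1+\alpha)$. Hence (4.2) and (4.3) hold for the weighted mass matrix with the stated constants, and the proof of Theorem 4.2 applies unchanged. ∎

For $P=A$ and $T=Q/(1+\alpha)+C_k$, the intervals therefore depend only on $c_1$. This does not remedy the deterioration of multigrid approximations of $A$ at large $\alpha$, which motivated the three-field formulation in [9].

## 6. Conclusions

We have proved the eigenvalue bounds of [8], with their original constants, for inf-sup stable discretisations of the simplified McKenzie equations with Dirichlet velocity data and preconditioner blocks satisfying (4.4). Beyond the inf-sup and Poincaré hypotheses, the proof needs only an integration by parts identity, the Cauchy–Schwarz inequality and one scalar quadratic inequality.
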